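# When Do Competitive Markets Converge to First-Price Auctions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Paes Leme, Sivan and Teng, each of $m$ exchanges picks a first-price or a second-price auction with a reserve, and $n\ge2$ bidders play the symmetric equilibrium of the average auction. Values are i.i.d., with a continuous positive density and a finite mean. Their main theorem says that in a pure equilibrium all exchanges pick first-price. We show that this is false for every $m\ge 3$, and we find the sharp bound on the ratio of market shares under which it is true. It holds if the largest share is at most twice the smallest. For ratios arbitrarily close to two, there are shares and a distribution for which all but two exchanges run second-price auctions in a strict equilibrium. In two cases, both with arbitrary shares, we strengthen the conclusion to strict dominance, which also covers mixed and correlated equilibria. The first is $m=2$. The second allows any $m$, provided virtual values are eventually positive and $n$ exceeds a threshold that depends only on the distribution.

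## 1 Introduction

By 2019 the major display ad exchanges had replaced their second-price auctions with first-price auctions. Paes Leme, Sivan and Teng [9] explain this through a game between exchanges. Exchange $j$ owns a fraction $\lambda_j$ of the queries and chooses an auction. Bidders use one bidding function everywhere, so they respond to the average auction. The main theorem of [9] (Theorem 4.1 there) states that if $m\ge2$ exchanges choose among first-price and second-price auctions with reserves, then all of them choose first-price in every pure equilibrium.

Does this hold in every market? Does it survive when exchanges randomize, as they must if there is no pure equilibrium? We address both questions in the same model, with i.i.d. values that have a continuous positive density and a finite mean.

**Skipped reserves, and why second-price can survive:** The proof in [9] takes the bidding function to land on each reserve in turn. With three or more exchanges it can jump over one. A second-price exchange whose reserve is jumped over charges less than the bid, and this discount is part of what makes the jump worthwhile. If the exchange switches to first-price, bidders jump later and it loses sales. This defeats the theorem as well as its proof. For every $m\ge3$ and $n\ge2$ we construct a market with a strict equilibrium in which $m-2$ exchanges run second-price auctions (Theorem 4.2).

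**Balanced markets, and the factor two:** If no share is more than twice another, every pure equilibrium is first-price, for all $m$, $n$ and value distributions (Theorem 4.1). The share ratio in our counterexample is arbitrarily close to two, so the constant is optimal. The proof does not compare formats. It shows that a skipped exchange cannot be content with its reserve if the first-price exchanges are content with theirs.

**Beyond pure equilibria:** With two exchanges, each second-price auction is strictly dominated by the first-price auction with the same reserve (Theorem 3.2). If virtual values are eventually positive, second-price auctions are also strictly dominated once $n\ge n_0$, where $n_0$ depends on neither the number of exchanges nor their shares (Theorem 4.3). In both cases mixed equilibria exist, and all mixed and correlated equilibria are first-price.

**Related Work.** The closest work is [9]. From it we take the model, the differential equation and indifference condition for bids, and the revenue comparison behind Lemma 3.1. The idea of undercutting a rival's reserve appears in its Theorem 4.3. We know of no earlier correction or strengthening of its main theorem.

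Other papers study the choice of format in different models. Despotakis, Ravi and Sayedi [4] and Balocco, Lu and Li [3] trace the move to first-price to header bidding. Mazorra, Pan and Schlegel [6] show that a sealed second-price intermediary unravels against a first-price channel selling the same item. With autobidders, Aggarwal, Perlroth and Zhao [2] study competition in reserves, and Aggarwal, Perlroth, Schvartzman and Zhao [1] show that second-price can be dominant. In the classical theory of competing sellers [7], a buyer visits only one seller. The exchanges in our counterexample price like Cournot's sellers of complementary goods.

**Organization.** Section 2 gives the model and the bidding equilibrium. Section 3 treats two exchanges. Section 4.1 states the results for many exchanges, Section 4.2 works out an example, and Section 4.3 contains the proofs. The appendix verifies the bidding equilibrium.

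## 2 Notations and Models

### 2.1 The game between exchanges

There are $n\ge2$ bidders with values drawn independently from $F$. Throughout, $F$ has a finite mean and a density $f$ that is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Write $Q=1-F$, $G=F^{n-1}$ and $g=G'$.

There are $m\ge2$ exchanges with shares $\lambda_j>0$ summing to one. Exchange $j$ picks $\mathrm{FP}_{r_j}$ or $\mathrm{SP}_{r_j}$, with $r_j\ge0$. Both auctions sell to the highest bidder if his bid is at least $r_j$, breaking ties uniformly. In $\mathrm{FP}_{r_j}$ he pays his bid. In $\mathrm{SP}_{r_j}$ he pays the larger of $r_j$ and the second bid.

The bidders observe these choices and play a symmetric pure Bayes-Nash equilibrium of the $\lambda$-weighted average auction. The payoff of exchange $j$ is its expected revenue per query, which we write as $nR_j$.

### 2.2 The bidding equilibrium

Let $A(b)$ and $B(b)$ be the total shares of the first-price and of the second-price exchanges with reserve at most $b$, and let $\Lambda=A+B$. Define
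$$W(v,b)=A(b)(v-b)+\sum_{j\text{ second-price},\ r_j\le b}\lambda_j(v-r_j),\qquad S(b)=\sum_{j\text{ second-price}}\lambda_j(b-r_j)^+ .$$
A bidder with value $v$ who wins with bid $b$ against a highest rival bid $t$ gets $W(v,b)-S(t)$. Note that
$$W(v,b)-S(b)=\Lambda(b)(v-b).\tag{1}$$

We construct a right-continuous bidding function $\beta$. Let $r_F$ be the lowest first-price reserve, or $\infty$ if there is none. Set $\beta(v)=v$ for $v\le r_F$. The rest of $\beta$ consists of *segments*, the first of which starts at $(r_F,r_F)$. On a segment starting at value $t$ with bid $r$, put $\kappa=\Lambda(r)/A(r)$ and
$$\beta(v)=\frac{G(t)^\kappa r+\int_t^v s\,dG^\kappa(s)}{G(v)^\kappa},\qquad\text{so that}\qquad A(r)\,G\beta'=\Lambda(r)\,g\,(v-\beta).\tag{2}$$
The segment ends at the first value $a$ at which some reserve $c>r$ satisfies $W(a,c)=W(a,\beta(a-))$. There $\beta$ jumps to the *largest* such reserve, and a new segment starts.

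Let $X(v)=G(v)\Lambda(\beta(v))$ be the interim allocation and $U(v)$ the interim utility.

**Lemma 2.1.**

(a) The function $\beta$ is strictly increasing, and $\beta(v)<v$ for $v>r_F$. Each segment ends before its bids reach the next reserve, and every reserve is eventually passed.

(b) We have $W(v,b)\le W(v,\beta(v))$ for all $b\ge\beta(v)$. Moreover, $W(v,\beta(v))$ is continuous in $v$, with slope at most $\Lambda(\beta(v))$.

(c) The function $\beta$ is an equilibrium, and $U'=X$ almost everywhere. Every symmetric pure equilibrium agrees with $\beta$ at almost every value above the lowest reserve, and yields the same revenues.

The proof is in the appendix. The *entry point* of exchange $j$ is the least $a$ with $\beta(a)\ge r_j$. In terms of it,
$$R_j=\int_a^\infty fG\beta\ \ \text{(first-price)},\qquad R_j=Q(a)G(a)r_j+\int_a^\infty Qg\beta\ \ \text{(second-price)}.\tag{3}$$

A second-price exchange $j$ is *skipped* if $\beta$ jumps at its entry point $a$ and $W(a,r_j)<W(a,\beta(a-))$. This requires a first-price exchange with reserve below $r_j$, and another exchange with reserve $\beta(a)>r_j$.

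## 3 Warm Up: Two exchanges

We first compare the two formats at a common reserve. The measure
$$dE=d(G\beta)-vg\,dv=G\,d\beta-(v-\beta)g\,dv$$
is nonnegative. It equals $G\,d\beta$ below $r_F$ and at jumps, and by (2) it equals $(B(\beta)/\Lambda(\beta))\,G\,d\beta$ on segments.

Fix exchange $j$, a reserve $r$, and the auctions of its rivals. Superscripts $F$ and $S$ refer to the profiles in which $j$ runs $\mathrm{FP}_r$ and $\mathrm{SP}_r$. Let $a^F$ and $a^S$ be its entry points.

**Lemma 3.1.** We have $r\le a^S\le a^F$ and $R_j^F-R_j^S\ge\Gamma-L$, where
$$\Gamma=\int_{(a^F,\infty)}Q\,dE^F+\int_{a^S}^\infty Qg\,(v-\beta^S)\,dv>0,\qquad L=\int_{a^S}^{a^F}\big(rfG+(v-r)Qg\big)\,dv .$$
If $j$ is not skipped under $\mathrm{SP}_r$, then $a^S=a^F$, and so $R_j^F>R_j^S$.

*Proof.* If no rival runs first-price with a reserve below $r$, both entry points equal $r$. Otherwise both are jumps. Since $W^F(v,c)=W^S(v,c)-\lambda_j(c-r)^+$, the two constructions agree before $a^S$. If $j$ is not skipped, the reserve $r$ satisfies the jump condition at $a^S$ in both profiles, so $a^F=a^S$.

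Let $T(a)=Q(a)G(a)r+\int_a^\infty vQg\,dv$. By (3) and $\beta^F(a^F)\ge r$,
$$R_j^F\ge T(a^F)+\int_{(a^F,\infty)}Q\,dE^F,\qquad R_j^S=T(a^S)-\int_{a^S}^\infty Qg\,(v-\beta^S)\,dv.$$
Differentiating $T$ gives $T(a^S)-T(a^F)=L$. The first term of $\Gamma$ is positive if some rival runs second-price, and the second is positive if some rival runs first-price. ∎

Skipping needs three exchanges, so we obtain the following.

**Theorem 3.2.** If $m=2$, then for all shares, all $n\ge2$ and all $r$, the auction $\mathrm{FP}_r$ strictly dominates $\mathrm{SP}_r$.

## 4 Markets with many exchanges

### 4.1 Main results

Our first result recovers the conclusion of [9] in balanced markets.

**Theorem 4.1.** If some exchange runs a second-price auction in a pure equilibrium, then some second-price exchange has more than twice the share of some first-price exchange. In particular, if $\max_j\lambda_j\le2\min_j\lambda_j$, then in every pure equilibrium all exchanges run first-price auctions.

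The constant cannot be raised for any $m\ge3$ or any $n$.

**Theorem 4.2.** Let $m\ge3$, $n\ge2$ and $\eta>0$. There are shares with $\max_j\lambda_j<(2+\eta)\min_j\lambda_j$, and a distribution $F$ as in Section 2.1, for which the game has a strict pure equilibrium with $m-2$ second-price exchanges. These exchanges hold more than $\frac{m-2}{m-1}$ of the traffic.

With enough bidders, the shares no longer matter.

**Theorem 4.3.** Suppose that $vf(v)>1-F(v)$ for all sufficiently large $v$. There is $n_0$, depending only on $F$, such that for all $n\ge n_0$, all $m\ge2$ and all shares, each $\mathrm{SP}_r$ is strictly dominated by $\mathrm{FP}_r$ or by $\mathrm{FP}_0$.

The hypothesis holds for regular distributions with finite mean and for their finite mixtures. The distribution in Theorem 4.2 can be given an exponential tail, so $n_0$ must depend on $F$.

**Corollary 4.4.** The game always has a mixed equilibrium. Under the hypotheses of Theorem 3.2, or those of Theorem 4.3 with $n\ge n_0$, all exchanges run first-price auctions with probability one in every mixed or correlated equilibrium.

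We do not claim that pure equilibria always exist. We also leave open whether Theorem 4.1 extends to mixed equilibria, and whether there is a counterexample with a regular distribution. Ours is irregular.

### 4.2 An example study with one bidder and two values

The reason for Theorem 4.2 is visible with a single bidder. Let a bidder with value $v$ submit the largest $b\in[0,v]$ that maximizes $W(v,b)$, and let $\pi_j(v)$ be his payment to exchange $j$.

Give exchanges $1$ and $m$ the share $\lambda$, and the others the share $\mu=\theta\lambda$, where $2\lambda+(m-2)\mu=1$. Define $p$ and $r$ by
$$2\lambda r=\mu p=\frac{3-2\lambda}{m-1}.$$
At $\theta=2$ this gives $p=r=3-2\lambda\ge 5/2$. So we can fix $\theta\in(2,2+\eta)$ such that
$$2<p<r<3,\qquad (1-\lambda)(3-p)<2\lambda.\tag{4}$$
For instance, shares $(0.24,\,0.52,\,0.24)$ give $p=63/26$ and $r=21/8$, which satisfy (4).

Consider the profile $(\mathrm{FP}_1,\mathrm{SP}_p,\dots,\mathrm{SP}_p,\mathrm{FP}_r)$. In it, $W(3,1)=W(3,r)=2\lambda>W(3,p)$. The bid therefore jumps from $1$ to $r$ at value $3$, passing over $p$.

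**Proposition 4.5.** Let $\Pi_j=\pi_j(1)+\pi_j(3)$. Every unilateral deviation from this profile strictly lowers the deviator's $\Pi_j$, except that exchange $m$ may replace $\mathrm{FP}_r$ by $\mathrm{SP}_r$.

*Proof.* At the profile, $\Pi_1=1+r>3$, $\Pi_m=r$, and $\Pi_j=p>2$ for the others. Let $\rho$ be the deviator's new reserve. A second-price auction with $\rho\le1$ earns at most $2$, so we consider the other deviations.

*Exchange 1.* With $\rho>1$ it earns at most $3$. Under $\mathrm{FP}_\rho$ with $\rho<1$, value $3$ gets $\lambda(3-\rho)>2\lambda$ by bidding $\rho$, and less from any higher bid. So $\Pi_1\le2$.

*Exchange $j\ge2$ runs $\mathrm{FP}_\rho$ with $\rho\le1$.* Value $3$ gets at least $4\lambda$ by bidding $1$. Bids in $(1,p)$ give less, and bids of $p$ or more give at most $3-p<4\lambda$. So $\Pi_j\le2$.

In the remaining cases $\rho>1$. Only value $3$ can pay the deviator, and he gets $2\lambda$ by bidding $1$.

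*Exchange $m$.* If $\rho>r$, bids of $\rho$ or more give less than $2\lambda$, so there is no sale. If $\rho<r$, the optimal bid is a reserve, so $\Pi_m\le\max(\rho,p)<r$.

*Exchange $1<j<m$.* A second-price auction with $\rho<p$ earns less than $p$. For any other deviation, suppose value $3$ pays $j$ at least $p$, so that he bids some $b\ge p$. If $b<r$, he gets at most $(1-\lambda)(3-p)<2\lambda$. If $b\ge r$, no price is lower than it was at the bid $r$ in the original profile, and the price of $j$ is higher. Again he gets less than $2\lambda$, a contradiction. ∎

### 4.3 Proofs of the results in Section 4.1

#### Proof of Theorem 4.1

We bound from above the density at a jump, using the fact that first-price exchanges do not want to lower their reserves. We then show that this bound makes a second-price exchange want to raise its reserve.

Fix a pure equilibrium with a second-price exchange. By Lemma 3.1 every second-price exchange is skipped, so first-price exchanges exist. Let $\lambda_F$ be their smallest share, and suppose for contradiction that $\lambda_j\le2\lambda_F$ for every second-price exchange $j$. Let $a_0$ be the last entry point of a second-price exchange, and let $B^*$ be the total second-price share.

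***Step 1: Describe a jump.*** Consider a jump at $a\ge a_0$ from $b=\beta(a-)$ to $r=\beta(a)$. Outside integrals, $f,Q,G,g$ are evaluated at $a$. Put
$$V=W(a,b),\qquad \gamma=g/G,\qquad H(c)=\Lambda(c)+\gamma S(c),\qquad M=\gamma\Lambda(r)(a-r)>0.$$
Call a reserve $c\in(b,r]$ *tight* if $W(a,c)=V$. The reserve $r$ is tight. Tight reserves belong only to first-price exchanges, since the others are skipped.

If $W(a,c)=V$, then (1) gives $\Lambda(c)(a-c)=V-S(c)$. By (2), along any segment passing near such a point $(a,c)$,
$$\frac{d}{dv}W(v,\beta(v))=H(c)-\gamma V+o(1),\qquad\text{while}\qquad \frac{d}{dv}W(v,r)=H(r)-\gamma V+M.\tag{5}$$

For $t\ge a$ near $a$, let $\beta_t$ be the function obtained by starting a segment at $(t,r)$ and continuing the construction. It does not change if a reserve is moved within $[0,r]$. Define
$$\Phi(t)=\int_t^\infty fG\beta_t,\qquad \Psi(t)=\int_t^\infty Qg\beta_t .$$
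Step 3 will show that these functions have right derivatives at $a$. We define $x$ and $y$ by writing those derivatives as
$$\Phi'(a)=-fGr-Mx,\qquad \Psi'(a)=-Qgr-My .$$

***Step 2: Let a first-price exchange lower its reserve.*** We claim that if $\Phi'(a)$ exists, then
$$fG\,c\le x\,\big(H(c)-H(b)\big)\qquad\text{for every tight }c.\tag{6}$$

Let exchange $i$ have reserve $c$. For $s\in[b,c]$, let $h(s)$ be the value of $W(a,s)$ when the reserve of $i$ is moved to $s$. The function $h$ is right-continuous, jumps up at the reserves of other exchanges, and decreases elsewhere. Also $h(b)>V=h(c)$.

Let $\rho=\sup\{s:h(s)>V\}$, so that $b<\rho\le c$. Then $h(\rho-)\ge V\ge h(\rho)$. Hence $h(\rho)=V$, and no other exchange has reserve $\rho$. Let $\tilde A,\tilde\Lambda,\tilde H$ be the values of $A,\Lambda,H$ at $\rho$ with exchange $i$ counted. Put
$$N_1=\tilde H-H(b)>0,\qquad N_2=H(r)-\tilde H\ge0.$$

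Let $i$ deviate to $\mathrm{FP}_{\rho-\epsilon}$, and mark the new profile with tildes. For each reserve $s>b$, the difference $\tilde W(v,s)-W(v,\beta(v))$ is strictly increasing on $v\le a$, by Lemma 2.1(b). At $v=a$ it is nonpositive, except for $s=\rho-\epsilon$, where it equals $\tilde A\epsilon$. So bids are unchanged until they jump to $\rho-\epsilon$ at a value $a-\delta_1$, with $\delta_1=\Theta(\epsilon)$.

By (5), $\tilde W(v,\tilde\beta(v))$ then grows faster than $W(v,\beta(v))$, by $N_1+o(1)$. So there is no further jump up to $a$, where $\tilde W(a,\tilde\beta(a))=V+N_1\delta_1+o(\epsilon)$. After $a$, the bid $r$ is better than every reserve in $(\rho,r)$, and reserves above $r$ remain strictly worse than $r$. By (5), the bids reach $r$ at $a+\delta_2$, where
$$\delta_2=\frac{N_1\delta_1}{N_2+M}+o(\epsilon).$$
They reach it continuously if $\rho=r$. If $\rho<r$, another exchange has reserve $r$, and they reach it by a jump. From then on they follow $\beta_{a+\delta_2}$.

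Thus $R_i$ changes from $\Phi(a)$ to $fG\rho(\delta_1+\delta_2)+\Phi(a+\delta_2)+o(\epsilon)$. This is not a gain, so
$$fG\,\big[\rho M+\rho N_2-(r-\rho)N_1\big]\le xMN_1.\tag{7}$$

Next we show that for $\bar c\in\{c,r\}$,
$$(\bar c-\rho)N_1\le(\rho-b)\big(H(\bar c)-\tilde H\big).\tag{8}$$
With the reserve of $i$ at $\rho$, the bids $b$, $\rho$ and $\bar c$ all have $W(a,\cdot)=V$. Exchanges gained in moving from $b$ to $\rho$ contribute prices at most $\rho$ to $W$. Those gained in moving from $\rho$ to $\bar c$ contribute prices at least $\rho$. Therefore
$$(\tilde\Lambda-\Lambda(b))(a-\rho)\le A(b)(\rho-b),\qquad \tilde A(\bar c-\rho)\le(\Lambda(\bar c)-\tilde\Lambda)(a-\rho).$$
Since $A(b)\le\tilde A$, this gives the $\Lambda$-part of (8). The $S$-part is the convexity of $S$.

Taking $\bar c=r$ in (8) gives $\rho N_2\ge(r-\rho)N_1$, so (7) yields $fG\rho\le xN_1$. Taking $\bar c=c$ gives $cN_1\le\rho(H(c)-H(b))$. Together these prove (6).

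***Step 3: Bound the effect of delaying a jump.*** We show by backward induction over the jumps $a\ge a_0$ that the right derivatives exist and that
$$x>0,\qquad y\ge0,\qquad A(r)x+B^*y\le QG.\tag{9}$$

Write $A=A(r)$, $\kappa=1+B^*/A$ and $\xi(v)=(G(a)/G(v))^\kappa$. By (2), on the segment starting at $a$ we have $\partial_t\beta_t(v)=-(M/A)\xi(v)$ at $t=a$.

If there is a next jump, mark its quantities with the subscript $+$, and put $N_+=H_+(r_+)-H_+(b_+)+M_+$. Raising $t$ lowers the bids on the segment and so delays that jump. Its target remains $r_+$, because just after $a_+$ this is the unique best of the higher reserves. By (5), the jump moves at rate $M\xi(a_+)/N_+$. Differentiating $\Phi$ and $\Psi$ gives
$$x=\frac1A\int_a^{a_+}fG\xi+\frac{\xi(a_+)}{N_+}\big[f_+G_+(r_+-b_+)+M_+x_+\big],$$
$$y=\frac1A\int_a^{a_+}Qg\xi+\frac{\xi(a_+)}{N_+}\big[Q_+g_+(r_+-b_+)+M_+y_+\big].$$
For the last jump, $a_+=\infty$ and the bracketed terms are absent. The signs in (9) follow. Since $(QG\xi)'=-\big(fG+(B^*/A)Qg\big)\xi$,
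$$Ax+B^*y=QG+\xi(a_+)\Big(\frac{Z}{N_+}-Q_+G_+\Big),$$
where $Z$ is $A$ times the first bracket plus $B^*$ times the second. For the last jump this reads $Ax+B^*y=QG$.

It remains to show $Z\le Q_+G_+N_+$. We drop the subscript $+$, so that $A$ becomes $A(b)$. Only first-price exchanges enter at this jump. If $\Delta$ is their total share, then
$$A(b)(r-b)=\Delta(a-r),\qquad H(r)-H(b)=\Delta+\gamma B^*(r-b).$$
Apply (6) with $c=r$, then $r-b\le r$ and the induction hypothesis:
$$A(b)(r-b)fG\le A(b)x\Delta+x\gamma B^*\Delta(a-r)\le QG\Delta+x\Delta M.$$
Consequently
$$Z\le QG\Delta+QG\gamma B^*(r-b)+M\big((A(b)+\Delta)x+B^*y\big)\le QG\,N.$$
This proves (9).

***Step 4: Let a second-price exchange raise its reserve.*** Now take $a=a_0$. The tight reserves cut $(b,r)$ into open intervals. Let $(c,\bar c)$ be the lowest one that contains a second-price reserve. Here $c$ is $b$ or is tight, and $\bar c$ is tight. Let $p$ be the highest second-price reserve in this interval, and let it belong to exchange $j$.

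Let $j$ deviate to $\mathrm{SP}_{p+\epsilon}$. This lowers $W(v,s)$ by $\lambda_j\epsilon$ for $s\ge p+\epsilon$. As in Step 2, bids below value $a$ are unchanged. At $a$ the bids jump to $c$, or continue from $b$ if $c=b$. For $v>a$ the bid $r$ is better than the other tight reserves, while reserves that are not tight stay out of reach for small $\epsilon$. By (5), the bids jump to $r$ at $a+\delta$, where
$$\delta=\frac{\lambda_j\epsilon}{H(r)-H(c)+M}+o(\epsilon).$$
By (3), $R_j$ changes by $QG\epsilon-\delta\,[fGp+Qg(r-p)+My]+o(\epsilon)$. This is not a gain, so
$$QG\big[H(r)-H(c)-\gamma\lambda_j(r-p)\big]+M(QG-\lambda_jy)\le\lambda_jfGp.$$

The bracket is nonnegative, because $S(r)-S(c)\ge\lambda_j(r-p)$. By (9), both $QG$ and $QG-\lambda_jy$ are at least $A(r)x$. By (6), $fGp<fG\bar c\le x(H(\bar c)-H(b))$. Writing $\omega=\lambda_j/A(r)$, we obtain
$$H(r)-H(c)+M-\gamma\lambda_j(r-p)<\omega\big(H(\bar c)-H(b)\big).\tag{10}$$

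***Step 5: Use the bound on shares.*** We contradict (10) by treating separately the terms without and with the factor $\gamma$.

No second-price reserve lies in $(b,c]$. Also $A(b)\ge\lambda_F$ and $A(r)-A(c)\ge\lambda_F$. Hence
$$0\le\Lambda(c)-\Lambda(b)=A(c)-A(b)\le A(r)-\lambda_j=(1-\omega)A(r).\tag{11}$$
In particular $\omega\le1$, and
$$\omega(\Lambda(c)-\Lambda(b))\le(1-\omega)\lambda_j\le(1-\omega)(\Lambda(r)-\Lambda(c)).$$
Adding $\omega(\Lambda(\bar c)-\Lambda(c))\le\omega(\Lambda(r)-\Lambda(c))$ gives $\omega(\Lambda(\bar c)-\Lambda(b))\le\Lambda(r)-\Lambda(c)$. This handles the terms without $\gamma$.

For the other terms, put $e=a-\bar c$. By (1), $S(r)+\Lambda(r)(a-r)=S(\bar c)+\Lambda(\bar c)e$. So it suffices to prove that
$$D:=S(\bar c)-S(c)+\Lambda(\bar c)e-\lambda_j(r-p)-\omega\big(S(\bar c)-S(b)\big)\ge0 .$$
With $B_0=B(b)$ we have
$$S(c)-S(b)=B_0(c-b),\qquad S(\bar c)-S(c)\ge B_0(\bar c-c)+\lambda_j(\bar c-p),$$
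$$\Lambda(\bar c)\ge A(\bar c)+B_0+\lambda_j,\qquad r-p\le e+(\bar c-p).$$
Therefore
$$D\ge B_0\big[(1-\omega)(a-c)-\omega(c-b)\big]+\big[A(\bar c)e-\omega\lambda_j(\bar c-p)\big].$$

Suppose $B_0>0$. Then a second-price exchange was skipped at an earlier jump. The lowest first-price reserve and the target of that jump belong to two different first-price exchanges, so $A(b)\ge2\lambda_F\ge\lambda_j$. The equality $W(a,c)=W(a,b)$ reads $A(b)(c-b)=(A(c)-A(b))(a-c)$. With (11), this gives $\omega(c-b)\le(1-\omega)(a-c)$. So the first term is nonnegative.

For the second term, no second-price reserve lies in $(p,\bar c]$. Thus $W(a,p)\le W(a,\bar c)$ reads $A(p)(\bar c-p)\le(A(\bar c)-A(p))e$. Since $\lambda_j\le2A(p)$ and $A(r)\ge A(\bar c)$,
$$\omega\lambda_j(\bar c-p)\le\frac{4A(p)\big(A(\bar c)-A(p)\big)}{A(\bar c)}\,e\le A(\bar c)e .$$
Hence $D\ge0$, contradicting (10). ∎

#### Proof of Theorem 4.2

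We use the shares and the profile of Section 4.2. Since $\lambda<\frac1{2(m-1)}$, the second-price exchanges hold $1-2\lambda>\frac{m-2}{m-1}$ of the traffic. We first give the single bidder a density, and then restore the other bidders.

We allow the reserve $\infty$, which never sells, so that the strategy sets are compact. For fixed formats, $W$ is upper semicontinuous in $(v,b,r_1,\dots,r_m)$ on $\{b\le v\}$, and $\max_bW$ is continuous. So limits of asymptotically optimal bids are optimal. Payments are upper semicontinuous and nondecreasing in the bid. Hence $\pi_j$ is upper semicontinuous in the value and the reserves.

***Step 1: Give the single bidder a density.*** By (4), there is a small $\delta>0$ with the following property. If the formats are kept and one reserve moves by at most $\delta$, the bidder bids $r_1$ on $[r_1,a)$ and $r_m$ on $[a,\infty)$, where
$$a=\sum_{j\ge2}\nu_jr_j-\nu_1r_1,\qquad \nu_1=\frac{\lambda}{1-\lambda},\quad \nu_m=\frac{2\lambda}{1-\lambda},\quad \nu_j=\frac{\mu}{1-\lambda}\ \ (1<j<m).$$
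Each $\nu_j$ is less than $1$, so $|a-3|\le\delta$. At the profile, $\nu_jr_j$ is the same for all $j\ge2$. Call this number $1/(2\phi_3)$.

For small $w\in(0,\delta)$, put $\phi_1=\frac12-w+\nu_1(r-1)\phi_3$. Choose a continuous positive density $f_1$, with tail function $Q_1$ and an exponential tail, such that:

- $Q_1(1)=1-w$ and $Q_1(3)=\frac12$;
- for $k\in\{1,3\}$, we have $f_1=\phi_k$ near $k$, $f_1\le\phi_k$ on $[k-\delta,k]$, and $f_1\ge\phi_k$ on $[k,k+w]$;
- the integral of $(1+v)f_1$ outside $[1,1+w]\cup[3,3+w]$ is $O(w)$.

Two tall bumps, each of mass $\frac12-O(w)$, on a small background achieve this. Let $P_j=\int\pi_jf_1$. Near the profile,
$$P_1=r_1Q_1(r_1)+(r_m-r_1)Q_1(a),\qquad P_j=r_jQ_1(a)\quad(j\ge2),$$
so that
$$\frac{\partial P_1}{\partial r_1}=Q_1(r_1)-Q_1(a)-r_1f_1(r_1)+\nu_1(r_m-r_1)f_1(a),\qquad \frac{\partial P_j}{\partial r_j}=Q_1(a)-\nu_jr_jf_1(a).\tag{12}$$

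These derivatives vanish at the profile. Let one exchange move its reserve by at most $\delta$. As long as $r_1\le1+w$ and $a\le3+w$, comparing each term of (12) with its value at the profile shows that the exchange's derivative is positive below its reserve and negative above it. Outside that range the exchange loses one of the two bumps. Then $P_j=O(w)$ for $j\ge2$, and $P_1\le r/2+O(w)$. For small $w$ these are below the payoffs at the profile, which are $\Pi_j/2+O(w)$.

If exchange $m$ picks $\mathrm{SP}_\rho$ with $|\rho-r|<\delta$, it earns the same as with $\mathrm{FP}_\rho$. The deviations not yet covered lie in a compact set on which Proposition 4.5 gives a strict loss. By upper semicontinuity, they all remain strictly unprofitable when $w$ is small.

Fix such a $w$. Each exchange's auction is now its unique best response, except that $\mathrm{SP}_r$ is equally good for exchange $m$.

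***Step 2: Check nondegeneracy.*** Near the profile the functions $P_j$ are quadratic, with $\partial^2P_j/\partial r_j^2<0$. We claim that the Jacobian of (12) is nonsingular.

Let $(\dot r_j)$ lie in its kernel, and let $\dot a$ be the induced change in $a$. The equations for $j\ge2$ give $\nu_j\dot r_j=-\dot a$, and hence $m\dot a=-\nu_1\dot r_1$. The equation for $j=1$ becomes $\frac12\phi_3\dot a=(2\phi_1+\nu_1\phi_3)\dot r_1$. These force $\dot a=\dot r_1=0$, so every $\dot r_j$ is zero.

***Step 3: Restore $n$ bidders.*** Let $f=(1-\epsilon)f_0+\epsilon f_1$, where $f_0$ is a continuous density supported on $[0,\epsilon^2]$. This satisfies the assumptions of Section 2.1, and $G=(1-\epsilon Q_1)^{n-1}$ above $\epsilon^2$.

For small $\epsilon$ and reserves near the profile, $\beta$ has two segments of the form (2). The first starts at $(r_1,r_1)$. The second starts at $(a,r_m)$, where $a$ is the solution near $3$ of $W(a,r_m)=\lambda(a-\beta(a-))$. No intermediate reserve $c$ causes an earlier jump, because $W(v,c)-W(v,\beta(v))$ increases along the first segment and is negative at $a-$, by (4).

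Since $f_1$ is constant near $1$ and $3$ and has a finite mean, (2) and (3) show that $R_j/\epsilon$ extends to a smooth function of $(r_1,\dots,r_m,\epsilon)$ near the profile and $\epsilon=0$. At $\epsilon=0$ it equals $P_j$. By Step 2 and the implicit function theorem, there are reserves $r_j(\epsilon)$ that converge to the profile and satisfy all first-order conditions. Each $R_j$ is strictly concave in $r_j$ on a neighborhood that does not depend on $\epsilon$.

***Step 4: Exclude the remaining deviations.*** Suppose that, along a sequence $\epsilon\to0$, some exchange $j$ has a different auction that is at least as good. Passing to a subsequence, its format is fixed and its reserve converges in $[0,\infty]$. We claim that $\limsup R_j/\epsilon$ under this deviation is at most $P_j$ under the limiting deviation.

Call a bidder *high* if his value is drawn from $f_1$. The event that the number of high bidders differs from one contributes $O(\epsilon^2)$ to revenue. With exactly one high bidder, of value $v$, revenue is at most $\epsilon^2$ plus the single-bidder payment at the bid $\beta(v)$.

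For $v>\epsilon^2$ and $b\le v$, bidding $\max(b,\epsilon^2)$ guarantees $(1-n\epsilon)(W(v,b)-\epsilon^2)$. On the other hand, $U(v)\le W(v,\beta(v))$. So $\beta(v)$ is asymptotically optimal in the single-bidder problem, and the limiting payment is at most $\pi_j(v)$. Payments are at most $v$, so Fatou's lemma proves the claim.

By Step 1, the limiting deviation is either the exchange's own auction or $\mathrm{SP}_r$ for exchange $m$. The first case contradicts strict concavity. In the second case exchange $m$ has the highest reserve, so it is not skipped. By Lemma 3.1, first-price with the same reserve is strictly better still, which again contradicts strict concavity.

Hence the reserves $r_j(\epsilon)$ form a strict equilibrium for all small $\epsilon$. ∎

#### Proof of Theorem 4.3

High reserves are beaten by $\mathrm{FP}_0$. For low reserves, we show that the loss $L$ in Lemma 3.1 is exponentially smaller than the gain $\Gamma$.

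In this proof, $c$ and $C$ denote positive constants that depend only on $F$, and "large $n$" also depends only on $F$. Choose $r_0>0$ with $vf>Q$ on $[r_0,\infty)$. Put $z=r_0+2$ and $s=z+2$.

***Step 1: High reserves.*** Let $r\ge z$. Bids never exceed values, so $\mathrm{SP}_r$ gives $R_j\le rQ(r)G(r)+\int_r^\infty vQg$. Since $dE\ge0$, $\mathrm{FP}_0$ gives $R_j\ge\int_0^\infty vQg$. The second bound exceeds the first by
$$\int_0^r(vf-Q)G\,dv\ge c\,G(r_0+1)-r_0G(r_0),$$
which is positive for large $n$.

***Step 2: Bound the loss at a low reserve.*** Let $r<z$ and fix the rivals' auctions. By Lemma 3.1 we may assume that $j$ is skipped under $\mathrm{SP}_r$. Let $A_0>0$ be the share of the first-price rivals with reserve below $r$, and let $\tau=\min(1,A_0/\lambda_j)$.

In every profile, $dE\ge0$ gives $v-\beta(v)\le\int_0^vG/G(v)$. So for large $n$, on $[s-1,s+5]$ we have
$$v-1\le\beta(v)\le v,\qquad cG\le g\le CnG,\qquad Q\ge c.$$
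In particular $a^F\le s-1$.

For $r\le v<a^F$, Lemma 2.1(b) gives $\lambda_j(v-r)\le A_0(r-\beta^F(v))\le A_0z$. Hence $a^F-r\le C\tau$, and
$$L\le C\tau n\,G(s-1).\tag{13}$$

***Step 3: Bound the gain.*** We show that for large $n$,
$$\Gamma\ge c\,\tau n^{-3}G(s).\tag{14}$$
As $G(s)/G(s-1)$ grows exponentially in $n$, (13) and (14) prove the theorem.

*Case 1: $v-\beta^F(v)\le n^{-2}$ for some $v\in[s,s+5]$.* Since $dE=G\,dv-d\big(G\cdot(v-\beta)\big)$,
$$E^F\big((v-1,v]\big)\ge\int_{v-1}^vG-n^{-2}G(v)\ge(c/n-n^{-2})G(v).$$
This gives (14).

Outside Case 1, we have $U^F\ge n^{-2}X^F$ on $[s,s+5]$, because a winner pays at most his bid. As $U'=X$,
$$X^F(s+4)\le U^F(s+5)\le e^{5n^2}U^F(s)\le se^{5n^2}X^F(s).$$
Thus $\Lambda(s+3)\le se^{5n^2}\Lambda(s)$. The function $\Lambda$ is the same in both profiles, so
$$\log X^S(s+3)-\log X^S(s+1)\le Cn^2.\tag{15}$$
Let $I=[s+1,s+2]$.

*Case 2: $B^F\ge\Lambda/2$ on at least half of $I$.* Under $\beta^F$, each bid in $I$ is either made or jumped over at a value in $[s+1,s+3]$. The description of $dE$ in Section 3 gives $E^F([s+1,s+3])\ge G(s)/4$, and (14) follows.

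*Case 3: $A^F>\Lambda/2$ on a set $I'\subseteq I$ of measure at least $1/2$.* On $I$ we have $A^F=A^S+\lambda_j$ and $A^S\ge\tau\lambda_j$. So $A^S\ge\tau\Lambda/4$ on $I'$.

Put $\delta=\tau n^{-3}$. Call $b\in I'$ *flat* if $v-\beta^S(v)\le\delta$ at both $v=b+\delta$ and $v=b+3\delta$. For flat $b$, compare the bids $\beta^S(b+3\delta)\ge b+2\delta$ and $\beta^S(b+\delta)\in[b,b+\delta]$ for a bidder with value $b+3\delta$.

The higher bid costs at least $\delta A^S(b)G(b)$ more on the items that the lower bid already wins. Each additional item has price at least $b$, and so gives surplus at most $3\delta$. The higher bid is optimal, so
$$X^S(b+3\delta)-X^S(b)\ge\tfrac13A^S(b)G(b)\ge\tfrac{\tau}{12}X^S(b).$$
Thus $\log\big(X^S(b+3\delta)/X^S(b)\big)\ge\tau/24$ at flat $b$. This logarithm is nonnegative everywhere, and by (15) its integral over $I$ is at most $3\delta\cdot Cn^2$.

The flat points therefore have measure at most $C/n\le1/4$. It follows that $v-\beta^S(v)>\delta$ on a subset of $[s+1,s+3]$ of measure at least $1/8$. The second term of $\Gamma$ is then at least $c\,\delta G(s)$, which is (14). ∎

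#### Proof of Corollary 4.4

We show that revenues are continuous in the reserves on $[0,\infty]^m$. Fix the formats and let the reserves converge. By Helly's selection theorem, a subsequence of the bidding functions converges pointwise to a monotone $\beta$ with $\beta(v)\le v$. Since $dE\ge0$, the limit satisfies $G(v')\beta(v')-G(v)\beta(v)\ge\int_v^{v'}tg(t)\,dt$ for $v<v'$. So $\beta$ is strictly increasing.

Ties, and bids equal to a limiting reserve, thus have probability zero. By dominated convergence, revenues and equilibrium utilities converge. So does the utility of every fixed bid other than a limiting reserve, and right-continuity covers those bids. Hence $\beta$ is an equilibrium of the limiting profile, and Lemma 2.1(c) gives continuity.

A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium [5]. The reserve $\infty$ is never played, since $\mathrm{FP}_0$ earns a positive revenue.

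Finally, suppose a correlated equilibrium recommends second-price auctions to an exchange with positive probability. Replacing each by the first-price auction that dominates it is a profitable deviation. ∎

## A Appendix

*Proof of Lemma 2.1.*

***Parts (a) and (b).*** On a segment starting at $(t,r)$, formula (2) is a weighted average of $r\le t$ and the values in $[t,v]$. So $\beta(v)<v$ and $\beta'(v)>0$ for $v>t$.

For a reserve $c>r$, let $J_c(v)=W(v,c)-W(v,\beta(v))$. It is negative at the start of the segment. For the first segment this holds because $W(r_F,\cdot)$ is strictly decreasing above $r_F$, and for later ones by the choice of the largest target. It grows at rate at least $\Lambda(c)-\Lambda(r)>0$, so the segment ends if there is a higher reserve.

If the bids approached the next reserve $c$ as the value approached $v$, then $J_c$ would tend to $(\Lambda(c)-\Lambda(r))(v-c)>0$. So the segment ends earlier. The target of a jump at $a$ lies below $a$, because $W(a,\cdot)$ is strictly decreasing from slightly below $a$ onward. This proves (a).

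The function $W(v,\cdot)$ is nonincreasing between reserves and above $v$, so $J_c\le0$ gives the inequality in (b). Continuity follows from the jump condition, and the slope bound from $\beta'\ge0$.

***Existence.*** When rivals use $\beta$, a bidder with value $v$ who bids $\beta(t)$ gets
$$G(t)W(v,\beta(t))-\int_0^tS(\beta)g=U(t)+(v-t)X(t).$$
The function $U$ is continuous, and (1) and (2) give $U'=X$ except at finitely many points. As $X$ is nondecreasing, the expression above is at most $U(v)$.

Consider a bid that is jumped over at $a$. Its utility is affine in $v$, with slope in $[X(a-),X(a)]$, and is at most $U(a)$ at $v=a$ by (b). So it is at most $U(v)$ for every $v$. Bids above the range of $\beta$ gain no further exchange and no further wins. Thus $\beta$ is an equilibrium.

***Uniqueness.*** Let $\hat\beta$ be a symmetric pure equilibrium, and let $r_{\min}$ be the lowest reserve. We ignore null sets.

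A bid $b>v$ is never better than the bid $v$. It is strictly worse if $b\ge r_{\min}$ and it wins against a rival bid above $v$. Suppose a set of values of positive probability made such overbids. Then for some $q$, a set of values below $q$ of positive probability would bid above $q$ and at least $r_{\min}$. When all bidders are in this set, the winner faces a rival bid above his value, a contradiction.

So values below $r_{\min}$ never buy, and we may let them bid truthfully. Values $v>r_{\min}$ can secure a positive utility, so they bid in $[r_{\min},v]$. The bid distribution has no atom, since by (1) a slightly higher bid would win the ties at a profit.

Let $K$ be the distribution function of the highest rival bid. The allocation $K(\hat\beta)\Lambda(\hat\beta)$ is nondecreasing in the value and is the derivative of the interim utility, by the standard envelope argument [8]. Almost every bid $b$ satisfies $K(b')<K(b)$ for all $b'<b$. So $\hat\beta$ is strictly increasing, and $K(\hat\beta(v))=G(v)$.

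Take $\hat\beta$ right-continuous. The utility $K(b)W(v,b)-\int_0^bS\,dK$ is upper semicontinuous on $\{b\le v\}$. Hence $\hat\beta(v)$ and $\hat\beta(v-)$ are both optimal for every $v>r_{\min}$.

The function $\hat\beta$ satisfies the inequality in (b). Indeed, moving from $b=\hat\beta(v)$ to $c\in(b,v]$ changes utility by
$$K(b)\big(W(v,c)-W(v,b)\big)+\int_b^c\big(W(v,c)-S(t)\big)\,dK(t),$$
and the integrand is nonnegative by (1). For $c>v$ we have $W(v,c)\le W(v,v)$.

Consider an interval of values whose bids lie between two consecutive reserves, or above the highest one. The interim utility is $G(v)W(v,\hat\beta(v))-\int_0^vS(\hat\beta)g$, and its derivative is $G\Lambda(\hat\beta)$. If $A=0$ there, this forces $\hat\beta(v)=v$. If $A>0$, it shows that $\hat\beta$ is locally Lipschitz and solves the linear equation in (2). In particular $\hat\beta=\beta$ up to and including $r_F$.

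Suppose the two functions agree at the start of a segment of $\beta$. They then agree until $\hat\beta$ first reaches a higher reserve, say at $\hat a$. If the segment starts at value $0$, this uses the boundedness of $\hat\beta$ near $0$. By the inequality in (b), $\hat a$ is no later than the end $a$ of the segment. By (a), $\hat\beta$ jumps at $\hat a$.

Both ends of this jump are optimal and beat the rivals with the same probability. So they have the same $W(\hat a,\cdot)$, and the upper end is a reserve, since otherwise a slightly lower bid would be better. Hence $\hat a=a$. If the target were not the largest reserve satisfying the jump condition, the inequality in (b) would fail just after $a$. So the functions agree at the start of the next segment, and induction completes the proof. ∎
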